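# A RANDOMIZED MATROID ALGORITHM WITH NEARLY LINEAR ORACLE COMPLEXITY FOR FEW COLORS AND INTEGER WEIGHTS

Claude

*Autonomous unpublished manuscript*

## 0. Abstract.

Each of the $n$ elements of a matroid of rank $r$ has one of $m$ colors and an integer weight of absolute value at most $W$. We seek a cheapest base in which the number of elements of each color lies between given bounds. The algorithm of Brezovec, Cornuéjols, and Glover solves this problem with $O(nr)$ circuit computations. We give a randomized algorithm that is always correct and needs an expected $O((n+m^4\log^2 n)\log n\log(nW))$ circuit computations. Independence tests can be used instead, at the price of one more factor $\log n$. For $m\le n^{1/4}$ and polynomially bounded weights, the number of oracle calls is thus linear up to logarithmic factors, whatever the rank, and this is optimal up to such factors.

## 1. Introduction.

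Consider a loopless matroid $M$ of rank $r$ on a set $E$ of $n\ge 2$ weighted elements. The elements are divided into nonempty color classes $E_1,\dots,E_m$, and class $E_i$ comes with integer bounds $l_i\le u_i$. Writing $w(B)$ for the total weight of $B$, we study the problem

$$\min\{\,w(B):\ B \text{ is a base of } M,\ \ l_i\le |B\cap E_i|\le u_i \text{ for } i=1,\dots,m\,\}.\tag{P}$$

As a case of weighted matroid intersection, (P) is solvable in polynomial time [E]. Brezovec, Cornuéjols, and Glover [BCG] solve it in time $O(r(nc+m\log m))$. Here $c$ is the time of one **circuit computation**: given an independent set $I$ and an element $e\notin I$, list the circuit of $I+e$ or report that there is none. Gabow and Tarjan [GT1] have a fast algorithm for two colors. Frederickson and Srinivas [FS] treat more colors, with a bound whose dependence on $m$ is factorial.

Later progress has come from general matroid intersection. Suppose the weights are integers of absolute value at most $W$, where $W\ge2$, and let $\tilde O$ hide powers of $\log n$. Lee, Sidford, and Wong [LSW] need $\tilde O(n^2\log W)$ independence tests, and Ene and Nguyen [EN] recently reduced this to $\tilde O(nr\log W)$. Tu [Tu] needs $\tilde O(nr^{3/4}\log W)$ calls to the stronger rank oracle. Without weights, $\tilde O(nr^{3/4})$ independence tests suffice [Bl]. There are also nearly linear algorithms [BT], [Te], but they are approximate and need not return a base. Finally, the Lagrangian dual of (P) has only $m$ variables, so a cutting plane method solves (P) with $\tilde O(nm\log W)$ tests. We regard this bound as known; it is what the last step of Section 4 gives by itself.

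In all these exact bounds, $n$ is multiplied by a factor that grows with the rank or with the number of colors. We show that an additive term in $m$ is enough.

**Theorem 1.** Suppose the weights are integers of absolute value at most $W$, and let

$$Q=(n+m^4\log^2 n)\,\log n\,\log(nW).$$

There is a randomized algorithm that always returns an optimal base for (P) or correctly reports that (P) is infeasible. It makes an expected $O(Q)$ circuit computations and runs in expected time $O(Q(c+m+\log n))$. If $M$ is given only by an independence oracle, an expected $O(Q\log n)$ tests suffice.

We take $c\ge r$, and we charge unit time for an arithmetic operation and for drawing a random integer.

For $m\le n^{1/4}$ and polynomially bounded weights, Theorem 1 gives $\tilde O(n)$ oracle calls. No algorithm can do with $o(n)$ calls: in a matroid of rank two whose elements are all parallel except for one, that element must be found, and an informative call involves at most three elements. When $r$ is proportional to $n$, Theorem 1 improves on every exact bound above by a power of $n$ throughout the range $n^{\delta}\le m\le n^{1/3-\delta}$, for any fixed $\delta>0$. To our knowledge this is new even when all weights are zero. The algorithm is not strongly polynomial, and we claim no gain for $m\ge n^{1/3}$.

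Section 2 collects the known results we use. In Section 3 we show that random exchanges, guided by a quadratic penalty, quickly find a base that is optimal for its own color counts and misses each target by $O(m\log n)$. The penalty is that of the method of multipliers [H]. The unit bonus given to the current solution is borrowed from cost scaling [GT2], and random exchanges with a random stopping time appear in submodular maximization [BF]. In Section 4 we apply the same search to one color at a time, and so discard all but $O(m^3\log n)$ of the elements outside a base. As in [K], an element is discarded when it is heaviest in a circuit formed with the solution of a smaller problem. Section 5 proves Theorem 1, and Section 6 gives two variants.

## 2. Known results.

Let $\chi(e)$ be the color of $e$. The **count vector** $x(A)$ of a set $A$ has entries $x_i(A)=|A\cap E_i|$. For a set $S$ of colors, $E_S$ is the union of the classes in $S$, and $y(S)=\sum_{i\in S}y_i$ for $y\in\mathbb R^m$. For $\lambda\in\mathbb R^m$ put $w_\lambda(e)=w(e)+\lambda_{\chi(e)}$. A base is **extreme** if it has least $w$-weight among the bases with its count vector.

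If $B$ is a base and $e\notin B$, then $C(e,B)$ is the circuit of $B+e$. The **nullity** of a matroid is the number of elements outside a base. The first proposition lists standard properties of the greedy algorithm; see [S].

**Proposition 1.** Let $z$ be any real weight function.

(i) A base $B$ is minimum for $z$ if and only if every $e\notin B$ is heaviest in $C(e,B)$. It is the only minimum base if and only if every such $e$ is strictly heaviest.

(ii) An element that is heaviest in a circuit is missing from some minimum base. If it is strictly heaviest, it is missing from all of them.

(iii) If $B$ is a minimum base and $F\subseteq E$, then $B\cap F$ extends to a minimum base of the restriction $M|F$.

**Proposition 2.** [Br]. For bases $A$ and $B$ there is a bijection $\sigma:A-B\to B-A$ with $\sigma(e)\in C(e,B)$ for every $e$.

**Proposition 3.** If $B$ is extreme for real weights of absolute value at most $W$, then $B$ is minimum for $w_\lambda$ for some $\lambda\in[0,2mW]^m$.

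This is a form of [BCG, Theorem 4(i)]. Draw an arc of length $w(e)-w(f)$ from $\chi(f)$ to $\chi(e)$ whenever $e\notin B$ and $f\in C(e,B)-e$. That theorem says there is no negative dicycle. Take $-\lambda_i$ to be the least length of a dipath, possibly empty, that ends at $i$, and apply Proposition 1(i).

**Proposition 4.** [MVV]. Give each element of an $N$-element set an independent uniform weight from $\{1,\dots,2N\}$. Any fixed nonempty family of subsets then has a unique lightest member with probability at least $1/2$.

**Proposition 5.** [V]. Let $K\subseteq[-R,R]^m$ be an unknown cube of side $\rho$. Suppose that a routine, given $\lambda\in[-R,R]^m$, either halts or returns $g\ne0$ with $g\cdot\kappa\ge g\cdot\lambda$ for all $\kappa\in K$, and that it halts whenever $\lambda\in K$. Then one can make it halt within $O(m\log(mR/\rho))$ calls, using $O(m^3)$ arithmetic operations per call.

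Our basic operation is the **exchange query**: given a base $B$, an element $e\notin B$, and weights $z$, find a $z$-heaviest element of $C(e,B)-e$. One circuit computation answers it. So do $O(\log n)$ independence tests [CLSSW], [N]: sort $B$ by increasing weight, find by binary search the shortest initial segment that spans $e$, and return its last element.

## 3. The Balancing Algorithm.

In this section an **instance** is a loopless matroid with colors from $\{1,\dots,m\}$ and integer weights, together with a **target** $b$ that is the count vector of at least one base. The **deviation** of a base $B$ is $d(B)=x(B)-b$. Its entries sum to zero.

**Theorem 2.** Let an instance have $N$ elements, nullity $\nu$, and weights of absolute value at most $W$. Let $L$ be a positive integer with $2^{L-1}\ge N^2+(2L+3)N$, and put $\gamma=3L+4$. Starting from any base, an expected $O(\nu L\log(NLW))$ exchange queries suffice to find an extreme base whose deviation $d$ satisfies

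$$d(S)\le \tfrac12\,\gamma\,|S|\,(m-|S|)\quad\text{for every set $S$ of colors.}\tag{1}$$

We call a base satisfying (1) **balanced**. The proof, like the rest of the paper, uses the following form of the substitutes property of the greedy algorithm (compare [Mu]).

**Lemma 1.** Let $B$ and $B'$ be minimum bases for $z$ and $z'$, respectively. Suppose that $z'-z$ is strictly larger at every element of a set $X$ than at every element outside $X$. Then $|B'\cap X|\le|B\cap X|$.

**Proof.** Lower $z$ slightly on $B$, and $z'$ slightly on $B'$. The hypothesis survives, and both minimum bases become unique. After adding a constant to $z'$, we have $z'>z$ on $X$ and $z'<z$ elsewhere. Let $Y$ be a minimum base for $\min(z,z')$.

An element $e\in X-B$ is strictly heaviest in $C(e,B)$ for $z$. Passing to $\min(z,z')$ leaves its weight unchanged and raises no other weight, so $e\notin Y$. In the same way, $Y$ has no element outside $X\cup B'$. Hence $|B'|=|Y|\le|B\cap X|+|B'-X|$. //

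Say that a pair $(B,\lambda)$ is **$\varepsilon$-tight** if $B$ is minimum for some $z$ such that all values of $w_\lambda-z$ lie in an interval of length $\varepsilon$.

We may assume $\nu\ge1$. The algorithm works in phases. A phase receives a scale $\mu>0$ and a $2(L+1)\mu$-tight pair $(B_0,\lambda)$, and it repeats the following **trial** until one succeeds.

1. Set $B=B_0$ and $v(e)=\lfloor w_\lambda(e)/\mu\rfloor$. Throughout, $p(e)$ denotes $v(e)+d_{\chi(e)}(B)$ for the current $v$ and $B$.

2. Perform $L$ rounds. In each round, draw $T$ uniformly from $\{0,\dots,2\nu-1\}$, make $T$ moves, and then add 1 to $v(e)$ for every $e\notin B$. A **move** draws $e\notin B$ uniformly, finds a $p$-heaviest element $f$ of $C(e,B)-e$, and replaces $B$ by $B-f+e$ if $p(f)\ge p(e)+2$.

3. Test with $\nu$ exchange queries whether $B$ is minimum for $p$. If so, the trial succeeds, and the phase returns $B$ and $\lambda'=\lambda+\mu\,d(B)$.

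**Lemma 2.** A trial succeeds with probability at least $1/2$, and the pair $(B,\lambda')$ returned is $(L+1)\mu$-tight.

**Proof.** At the end of a trial, $\mu p-w_{\lambda'}=\mu v-w_\lambda$ takes its values in $(-\mu,L\mu]$. This proves the second statement.

For the first, define for every base $A$, using the current $v$,

$$\Phi(A)=v(A)+\tfrac12\|d(A)\|_2^2,$$

and let $G=\Phi(B)-\min_A\Phi(A)$. For $e\notin B$ let $g(e)=\max\{0,\,p(f)-p(e)-1\}$, where $f$ is the element that a move would find for $e$. Let $V=\sum_{e\notin B}g(e)$, a nonnegative integer.

Replacing $f$ by $e$ changes $\Phi(B)$ by $p(e)-p(f)$ if the two colors agree, and by $p(e)-p(f)+1$ otherwise. So a move that draws $e$ lowers $\Phi(B)$ by at least $g(e)$, and a random move lowers it by at least $V/\nu$ in expectation.

Condition on the state at the start of a round, and let $G$ have its value at that time. Imagine that the round goes on for $2\nu$ moves, and let $V_t$ be the value of $V$ after $t$ of them. The total decrease of $\Phi(B)$ is at most $G$. Hence $\sum_{t<2\nu}\mathbb E V_t\le\nu G$, that is,

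$$\mathbb E V_T\le G/2.\tag{2}$$

Now let $p'$ and $\Phi'$ be the functions obtained when $v$ is raised outside $B$ at the end of the round. For any base $A$, convexity of the square and Proposition 2 give

$$\Phi'(A)-\Phi'(B)\ \ge\ p'(A)-p'(B)\ =\sum_{e\in A-B}\bigl(p(e)+1-p(\sigma(e))\bigr)\ \ge\ -V_T.\tag{3}$$

Thus the next round starts with $G\le V_T$. By (2), the value $V_T$ of the last round has expectation at most $2^{-L}G_0$, where $G_0$ is the value of $G$ at the start of the trial.

Since $(B_0,\lambda)$ is $2(L+1)\mu$-tight, initially $v(B_0)-v(A)\le(2L+3)N$ for every base $A$. Also $\|d(B_0)\|_2^2\le\|x(B_0)\|_2^2+\|b\|_2^2\le2N^2$. Therefore $G_0\le2^{L-1}$, and the last $V_T$ is zero with probability at least $1/2$. In that case (3) shows that the test of Step 3 succeeds. //

The next lemma keeps the deviation from growing with the number of phases.

**Lemma 3.** Suppose that, for the $\lambda$ and $\mu$ received by a phase, some balanced base $A$ makes $(A,\lambda)$ a $2(L+1)\mu$-tight pair. Then the base $B$ returned by the phase is balanced.

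**Proof.** Let $d=d(B)$, and number the colors so that $d_1\ge\dots\ge d_m$. Put

$$\psi(k)=d_1+\dots+d_k-\tfrac12\gamma k(m-k),$$

so that $\psi(0)=\psi(m)=0$. If $B$ is not balanced, then $\psi$ has a positive maximum at some $k$ with $0<k<m$. The inequality $2\psi(k)\ge\psi(k-1)+\psi(k+1)$ reads $d_k-d_{k+1}\ge\gamma$.

Let $z$ and $z'$ be weights witnessing the tightness of $(A,\lambda)$ and $(B,\lambda')$. Then $z'(e)-z(e)=\mu d_{\chi(e)}+\eta(e)$, where the values of $\eta$ lie in an interval of length $3(L+1)\mu<\gamma\mu$. So Lemma 1 applies to $X=E_S$ with $S=\{1,\dots,k\}$. It gives $d(S)\le d(A)(S)\le\frac12\gamma k(m-k)$, which contradicts $\psi(k)>0$. //

**Proof of Theorem 2.** Start with the given base, $\lambda=0$, and $\mu=W$. After each phase, pass on the returned pair and halve $\mu$. Stop after the first phase with $N(L+1)\mu<1$. There are $O(\log(NLW))$ phases, and by Lemma 2 each needs an expected $O(\nu L)$ queries.

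Every base forms a $2W$-tight pair with $\lambda=0$, as a constant $z$ shows. So the first phase has a valid input, and Lemma 3 applies to it with $A$ a base of deviation zero. In later phases Lemma 3 applies with $A=B_0$. Hence the final base $B$ is balanced.

If a base $A$ has the same count vector as $B$, then the final multipliers give

$$w(B)-w(A)=w_{\lambda'}(B)-w_{\lambda'}(A)\le N(L+1)\mu<1.$$

As the weights are integers, $B$ is extreme. //

## 4. The Exact Algorithm.

We first turn (P) into an instance in the sense of Section 3. Find a base greedily, and truncate the bounds so that $l_i\ge0$ and $u_i\le|E_i|$. If there is no integer vector $y$ with $l\le y\le u$ and $\sum_i y_i=r$, then (P) is infeasible. Otherwise fix such a $y$ and make three changes.

(a) Following [BCG, Section 5], add an artificial element parallel to each element of the base. Give these elements weight $4nW+1$, and color $y_i$ of them with color $i$. The problem is now feasible. Its optimal bases avoid the artificial elements exactly when the original problem is feasible.

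(b) If $\sum_i u_i>r$, add $u_i-l_i$ slack elements of color $i$ and weight 0, for each $i$. Let all of them together form a direct summand that is a uniform matroid of rank $\sum_i u_i-r$. A base obeys the bounds exactly when slack elements can complete it to a base with count vector $b=u$.

(c) With $N\le3n$ the new number of elements, multiply the weights by $2N^2+1$ and add the random weights of Proposition 4. Every optimal base for the new weights is optimal for the old ones, and the optimal base is unique with probability at least $1/2$.

From now on $M,E,n,w,W$ refer to the new instance. This changes $n$ and $\log(nW)$ only by constant factors. For the rest of this section we assume that the cheapest base $B^*$ with count vector $b$ is unique.

By integrality, $B^*$ remains extreme when $1/n$ is added to the weight of each of its elements. Proposition 3 therefore gives $\lambda^*\in[0,2m(W+1)]^m$ such that

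$$w_{\lambda^*}(A)\ge w_{\lambda^*}(B^*)+|B^*-A|/n\quad\text{for every base }A.\tag{4}$$

Put $R=2m(W+1)+1$.

Fix $L$ to be a large enough constant multiple of $\lceil\log n\rceil$. All instances built below have $O(n^3L)$ elements, so this one $L$ satisfies the hypothesis of Theorem 2 for each of them. Put

$$h=\gamma m,\qquad \Delta=\gamma m^2.$$

By (1), a balanced base has $|d_i|\le h$ for all $i$ and $d(S)\le\Delta$ for all $S$.

The next lemma is a sensitivity bound of a familiar kind.

**Lemma 4.** In any instance, let $A^*$ be a base of deviation zero that is the only minimum base for $w_\kappa$, for some $\kappa$. If $A$ is extreme and balanced, then $x_i(A-A^*)\le\Delta$ for every color $i$.

**Proof.** By Proposition 3, $A$ is minimum for some $w_\lambda$. Let $S$ be the set of colors $t$ with $\lambda_t-\kappa_t>\lambda_i-\kappa_i$, and let $Z=(A-A^*)\cap E_i$. Obtain $z$ from $w_\kappa$ by lowering the weights on $Z$ so little that $A^*$ stays minimum. Lemma 1 applies with $z'=w_\lambda$ and $X=E_S\cup Z$, and gives $x(A)(S)+|Z|\le b(S)$. Hence $|Z|\le-d(A)(S)$. The right side is the total deviation of the colors outside $S$, which is at most $\Delta$. //

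Call $F\subseteq E$ **sufficient** if $B^*\subseteq F$ and the following holds for every $\kappa\in[-R,R]^m$: if $B^*$ is minimum for $w_\kappa$ in $M|F$, then it is minimum for $w_\kappa$ in $M$. The set $E$ is sufficient. A **reduction** takes a sufficient set $F$ and an integer $k$ with $1\le k\le2m$, and produces a subset $F'$ in two steps.

**Step A.** Apply Theorem 2 to the direct sum of $k$ copies of $M|F$, with target $kb$. The result consists of $k$ bases $B^1,\dots,B^k$ of $M|F$. Let $B$ be one of them that minimizes $\sum_t|B-B^t|$, and set

$$a_i=\Bigl\lfloor\frac1k\Bigl(\Delta+\sum_{t=1}^k x_i(B-B^t)\Bigr)\Bigr\rfloor .$$

**Lemma 5.** We have $x_i(B-B^*)\le a_i$ for every $i$, and $\sum_i a_i\le3m\Delta/k$.

**Proof.** By (4), the $k$ copies of $B^*$ form the only minimum base of the direct sum for $w_{\lambda^*}$. Lemma 4 gives $\sum_t x_i(B^t-B^*)\le\Delta$. The first claim follows by averaging over $t$, because $B-B^*\subseteq(B-B^t)\cup(B^t-B^*)$.

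Summing over the colors gives $\sum_t|B^t-B^*|\le m\Delta$. Since $|B^s-B^t|\le|B^s-B^*|+|B^t-B^*|$, the average of $\sum_t|B^s-B^t|$ over $s$ is at most $2m\Delta$. The choice of $B$ now yields the second claim. //

**Step B.** For each color $j$ let $F_j=(F-B)\cap E_j$, and build an instance as follows. Start from $M|(B\cup F_j)$. For every $i\ne j$ add $q_i=a_i+h+1$ direct summands, each a pair of parallel elements. One element of the pair has color $i$ and weight 0, and the other has color $j$ and weight $2R$. The target is the count vector of the base that consists of $B$ and the element of color $j$ from every pair.

Apply Theorem 2 to this instance, and let $A_j$ be the part of the resulting base that lies in $B\cup F_j$. Finally, set

$$F'=B\cup A_1\cup\dots\cup A_m.$$

The pairs make color $j$ at least as attractive, relative to every other color, as it is at the unknown optimum. The next lemma makes this precise.

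**Lemma 6.** Let $\kappa\in[-R,R]^m$, and suppose that $B\cap B^*$ is contained in a base $A'$ of $M|(B\cup A_j)$ that is minimum for $w_\kappa$. Then every element $e$ of color $j$ in $(B\cup F_j)-A_j$ is heaviest in $C(e,A_j)$ for $w_\kappa$.

**Proof.** The base found for color $j$ is extreme, hence minimum for some $w_\lambda$. So its part in each direct summand is minimum for $w_\lambda$ in that summand. Let

$$S=\{i:\ \kappa_i-\lambda_i>\kappa_j-\lambda_j\}.$$

We claim that $S$ is empty. Let $i\in S$. Then $i\ne j$ and $\lambda_i<\lambda_j+2R$, so the base uses the element of color $i$ in all $q_i$ pairs that have one. The target for color $i$ is $x_i(B)$, and the base is balanced. Hence $x_i(A_j)+q_i\le x_i(B)+h$. By Lemma 5,

$$x_i(A_j)<x_i(B)-a_i\le x_i(B\cap B^*)\le x_i(A').$$

On the other hand, apply Lemma 1 in $M|(B\cup A_j)$ with $z=w_\lambda$, $z'=w_\kappa$, and $X$ the set of elements with colors in $S$. It gives $x(A')(S)\le x(A_j)(S)$. The two inequalities are compatible only if $S$ is empty.

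Thus, in passing from $w_\lambda$ to $w_\kappa$, no weight increases by more than the weights of color $j$ do. The element $e$ is heaviest in $C(e,A_j)$ for $w_\lambda$, so it is also heaviest for $w_\kappa$. //

**Theorem 3.** The set $F'$ is sufficient, and $M|F'$ has nullity at most $8\gamma m^4/k$.

**Proof.** By Proposition 1(iii), the hypothesis of Lemma 6 holds for $\kappa=\lambda^*$. By (4) and Proposition 1(ii), no element of $B^*$ is heaviest in a circuit for $w_{\lambda^*}$. Since $B^*\cap E_j\subseteq B\cup F_j$, it follows that

$$B^*\cap E_j\subseteq A_j\quad\text{for every } j.\tag{5}$$

In particular $B^*\subseteq F'$.

Next let $\kappa\in[-R,R]^m$, and let $B^*$ be minimum for $w_\kappa$ in $M|F'$. Proposition 1(iii) again supplies the hypothesis of Lemma 6 for every $j$. So each $e\in F-F'$ is heaviest for $w_\kappa$ in a circuit contained in $F'+e$. By Proposition 1(ii), deleting these elements one at a time does not change the least weight of a base. Hence $B^*$ is minimum for $w_\kappa$ in $M|F$, and therefore in $M$.

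It remains to count. For $i\ne j$ we have $A_j\cap E_i\subseteq B$, and balance gives $x_i(A_j)+q_i\ge x_i(B)-h$. So $x_i(B-A_j)\le a_i+2h+1$. By (5) and Lemma 5, $x_j(B-A_j)\le a_j$. Therefore

$$|A_j-B|=|B-A_j|\le 3m\Delta/k+m(2h+1).$$

Summing over $j$ and using $k\le2m$, we get

$$|F'-B|\le 3\gamma m^4/k+2\gamma m^3+m^2\le8\gamma m^4/k.\quad //$$

The algorithm starts with $F=E$ and performs reductions with $k=1,2,4,\dots$, ending with the first $k\ge m$. It is left with a sufficient set $F$ such that $M|F$ has nullity at most $8\gamma m^3$.

**The last step.** We apply Proposition 5 to $K=\{\kappa:\|\kappa-\lambda^*\|_\infty\le1/(3n)\}$. By (4), $B^*$ is the only minimum base for $w_\kappa$ whenever $\kappa\in K$.

Given $\lambda$, the routine computes a base $A$ of $M|F$ that is minimum for $w_\lambda$. To do so, it starts from any base, inserts each of the other elements once, and each time discards a heaviest element of the circuit formed. This takes at most $8\gamma m^3$ exchange queries.

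The routine halts if $x(A)=b$, which happens whenever $\lambda\in K$. Otherwise it returns $g=x(A)-b$. This is a valid answer: for $\kappa\in K$, the inequalities $w_\kappa(A)\ge w_\kappa(B^*)$ and $w_\lambda(A)\le w_\lambda(B^*)$ give $g\cdot(\kappa-\lambda)\ge0$.

When the routine halts, $A$ is a cheapest base of $M|F$ with count vector $b$, so $A=B^*$. Since $F$ is sufficient, $A$ is also minimum for $w_\lambda$ in all of $M$. The algorithm confirms this with at most $n$ exchange queries before it accepts $A$.

## 5. Complexity of the Algorithm.

**Proof of Theorem 1.** We first count exchange queries, still assuming that $B^*$ is unique. Every instance used has size polynomial in $n$ and weights $O(mW)$. By Theorem 2, an instance of nullity $\nu$ costs an expected $O(\nu\log n\log(nW))$ queries. So it is enough to add up nullities.

Let $\nu$ be the nullity of $M|F$ at the start of a reduction. Then $\nu\le n$ for $k=1$, and $\nu\le16\gamma m^4/k$ afterwards, by Theorem 3. The instance of Step A has nullity $k\nu$. The sets $F_j$ partition $F-B$, so the instances of Step B have total nullity at most

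$$\nu+m\sum_i q_i=\nu+O(\gamma m^4).$$

There are $O(\log n)$ reductions and $\gamma=O(\log n)$. The nullities therefore add up to $O(n+m^4\log^2n)$, and the reductions need an expected $O(Q)$ queries. The last step makes $O(m\log(nW))$ calls of $O(\gamma m^3)$ queries each, followed by at most $n$ queries for the confirmation. This is also $O(Q)$.

Each of our matroids is a direct sum of summands of three kinds, and an exchange query concerns only the summand that contains $e$.

(i) The summand is a restriction of the original matroid with artificial elements added. Either the element parallel to $e$ by construction (a) lies in the base, and the answer is immediate, or we replace artificial elements by their originals and consult the original matroid. This takes one circuit computation and time $O(c)$, or $O(\log n)$ independence tests.

(ii) The summand is a pair. The answer is immediate.

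(iii) The summand is uniform. The answer is its heaviest element in the base, and no oracle call is needed. We keep its base elements in one heap per color, keyed by $v$ (by $w$ in the last step). A key does not change while its element is in the base. Comparing the $m$ top elements and updating the heaps takes time $O(m+\log n)$.

Setting up a trial takes time linear in the size of the instance plus $m$ for each copy of $M$. These quantities add up to $O(mn\log n+\gamma m^4)$ over all instances, and each instance needs an expected $O(\log(nW))$ trials. Computing $B$, the $a_i$, and $F'$ takes time $O(mn)$ per reduction. Each call in the last step takes time $O(n+m^3)$ apart from its queries. All this work is $O(mQ)$, so the expected time is $O(Q(c+m+\log n))$.

Finally, we remove the assumption that $B^*$ is unique. Abandon a run if it fails to accept a base, or if its number of queries or its time exceeds four times the corresponding expected bound above. Then start again with fresh random weights in (c). By Proposition 4 and Markov's inequality, each run accepts a base with probability at least $1/4$. The expected bounds therefore change by a constant factor only.

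An accepted base has count vector $b$ and is minimum in $M$ for some $w_\lambda$. It is thus optimal whether or not the optimum is unique. If it contains an artificial element, (P) is infeasible. Otherwise, deleting its slack elements leaves an optimal base for (P). //

## 6. Variants of the Algorithm.

The bounds of Theorem 1 also hold for the objective $w(B)+\sum_i\varphi_i(|B\cap E_i|)$. Here each $\varphi_i$ is an explicitly given convex integer function on $\{l_i,\dots,u_i\}$ whose increments have absolute value at most $W$. In (b), give the $t$-th slack element of color $i$ the weight $\varphi_i(u_i-t)-\varphi_i(u_i-t+1)$. By convexity these weights do not decrease with $t$, so the cheapest $t$ of them weigh $\varphi_i(u_i-t)-\varphi_i(u_i)$ in total. Nothing else changes.

For real weights and $\varepsilon>0$, round every weight down to a multiple of $\varepsilon/r$. Theorem 1, with $W=2+r\max_e|w(e)|/\varepsilon$, then gives a base that obeys all bounds exactly and whose weight is within $\varepsilon$ of the optimum. We do not know whether an exact solution for real weights can be found with a number of oracle calls that is $\tilde O(n)$ plus a polynomial in $m$.

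**References.**

[BCG] C. Brezovec, G. Cornuéjols, and F. Glover, "A Matroid Algorithm and its Application to the Efficient Solution of Two Optimization Problems on Graphs," Report MSRR 534(R), Carnegie Mellon University (1988); *Mathematical Programming* **42** (1988), 471-487.

[BF] N. Buchbinder and M. Feldman, "Deterministic Algorithm and Faster Algorithm for Submodular Maximization subject to a Matroid Constraint," arXiv:2408.03583 (2024).

[Bl] J. Blikstad, "Breaking O(nr) for Matroid Intersection," *Proceedings of ICALP* (2021).

[Br] R.A. Brualdi, "Comments on Bases in Dependence Structures," *Bulletin of the Australian Mathematical Society* **1** (1969), 161-167.

[BT] J. Blikstad and T.-W. Tu, "Efficient Matroid Intersection via a Batch-Update Auction Algorithm," *Proceedings of SOSA* (2025).

[CLSSW] D. Chakrabarty, Y.T. Lee, A. Sidford, S. Singla, and S.C. Wong, "Faster Matroid Intersection," arXiv:1911.10765 (2019).

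[E] J. Edmonds, "Matroid Intersection," *Annals of Discrete Mathematics* **4** (1979), 39-49.

[EN] A. Ene and H.L. Nguyen, "A Faster Scaling Algorithm for Maximum Weight Matroid Intersection," arXiv:2611.15822 (2026).

[FS] G.N. Frederickson and M.A. Srinivas, "Algorithms and Data Structures for an Expanded Family of Matroid Intersection Problems," *SIAM Journal on Computing* **18** (1989), 112-138.

[GT1] H.N. Gabow and R.E. Tarjan, "Efficient Algorithms for a Family of Matroid Intersection Problems," *Journal of Algorithms* **5** (1984), 80-131.

[GT2] H.N. Gabow and R.E. Tarjan, "Faster Scaling Algorithms for Network Problems," *SIAM Journal on Computing* **18** (1989), 1013-1036.

[H] M.R. Hestenes, "Multiplier and Gradient Methods," *Journal of Optimization Theory and Applications* **4** (1969), 303-320.

[K] D.R. Karger, "Random Sampling and Greedy Sparsification for Matroid Optimization Problems," *Mathematical Programming* **82** (1998), 41-81.

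[LSW] Y.T. Lee, A. Sidford, and S.C. Wong, "A Faster Cutting Plane Method and its Implications for Combinatorial and Convex Optimization," arXiv:1508.04874 (2015).

[Mu] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia (2003).

[MVV] K. Mulmuley, U.V. Vazirani, and V.V. Vazirani, "Matching is as Easy as Matrix Inversion," *Combinatorica* **7** (1987), 105-113.

[N] H.L. Nguyen, "A Note on Cunningham's Algorithm for Matroid Intersection," arXiv:1904.04129 (2019).

[S] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin (2003).

[Te] T. Terao, "A Faster Auction Algorithm for Weighted Matroid Intersection," arXiv:2610.00920 (2026).

[Tu] T.-W. Tu, "Subquadratic Weighted Matroid Intersection under Rank Oracles," *Proceedings of ISAAC* (2022).

[V] P.M. Vaidya, "A New Algorithm for Minimizing Convex Functions over Convex Sets," *Mathematical Programming* **73** (1996), 291-341.
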